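# On Nonlinear Recurrence Formulas for the Stochastic Complexity of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The difficult part of computing the stochastic complexity is the normalizing sum $\mathcal C(n)$ over all data sets of size $n$. Mononen and Myllymäki showed that the multinomial sums, weighted by $n^n/n!$, have no homogeneous linear recurrence over $n$ that is generic in the number of values. The unweighted sums were left open. We consider an arbitrary fixed Bayesian network whose variables are all observed and have finitely many values, at least two each. We prove that neither $\mathcal C(n)$ nor $\mathcal C(n)n^n/n!$ satisfies a nontrivial polynomial recurrence, linear or nonlinear. In fact, the data sizes at which a given recurrence holds have a finite sum of reciprocals. For multinomial and Naive Bayes models we show that there are only finitely many such sizes. The proof extends the normalizing sum to complex data sizes and finds a non-algebraic singularity at size zero.

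## 1. Introduction

In Minimum Description Length model selection [14], a model $\mathcal M$ is scored by the *stochastic complexity* of the data $\mathbf x^n$. This is the code length given by the normalized maximum likelihood distribution [16]:

$$SC(\mathbf x^n\mid\mathcal M)=-\log P(\mathbf x^n\mid\hat\theta(\mathbf x^n),\mathcal M)+\log\mathcal C_{\mathcal M}(n),\qquad \mathcal C_{\mathcal M}(n)=\sum_{\mathbf y^n}P(\mathbf y^n\mid\hat\theta(\mathbf y^n),\mathcal M).$$

We assume that the $n$ data vectors are independent, identically distributed and fully observed. Unless stated otherwise, a Bayesian network has at least one variable. Every variable has finitely many values, and at least two. The generating functions used in this area have the coefficients

$$\mathcal V_{\mathcal M}(n)=\mathcal C_{\mathcal M}(n)\,\frac{n^n}{n!}.$$

For a multinomial variable with $L$ values, the sums $\mathcal C(L,n)$ obey a three-term recurrence over $L$ [10]. Mononen and Myllymäki [12] asked whether there is a counterpart over $n$. Their Theorem 3, as corrected in their errata, excludes a homogeneous linear recurrence for the family $\mathcal C(L,n)n^n/n!$ with coefficients polynomial in $L$ and $n$. The errata point out that this does not settle the question for $\mathcal C(L,n)$ itself.

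Their proof rests on the fact that $n^n$ is not holonomic [9]. Cadilhac et al. [3] later showed that $n^n$ has no nonlinear polynomial recurrence either. Bell, Gerhold, Klazar and Luca [2] and Flajolet, Gerhold and Salvy [8] excluded linear recurrences for many sequences given by explicit analytic functions. These results do not apply directly to a Bayesian network, whose normalizing sum runs over contingency tables and is defined only for integer $n$.

In this paper a *polynomial recurrence* for a sequence $a$ is an equation

$$R(n):=Q\big(n,\ a(\alpha_0n+\beta_0),\ \ldots,\ a(\alpha_rn+\beta_r)\big)=0. \tag{1}$$

Here $Q\in\mathbb C[x,y_0,\ldots,y_r]$ is nonzero, and $\alpha_i\ge1$, $\beta_i\ge0$ are integers with pairwise distinct ratios $\beta_i/\alpha_i$. We call $R$ the *residual*. Taking $\alpha_i=1$ and $\beta_i=i$ gives all ordinary polynomial recurrences, including inhomogeneous and implicit ones. Formulas that compute $a(2n+1)$ from $a(n)$ and $a(n+1)$ are also covered.

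Our main result is Theorem 3. For every Bayesian network $\mathcal G$, and for both $a=\mathcal C_{\mathcal G}$ and $a=\mathcal V_{\mathcal G}$, the positive integers satisfying (1) have a finite sum of reciprocals. Theorem 4 reduces these exceptions to a finite set for a class of networks that includes the multinomial and Naive Bayes models.

The overall strategy is taken from [2, Theorem 7], where it is used for linear recurrences: extend the recurrence to a half-plane, and contradict it at a singularity. The link between such singularities and logarithmic behavior of a generating function at infinity is classical, and is developed in [8]. Our main work is to construct the interpolating function for an arbitrary network and to prove that its singularity never cancels.

## 2. Multivariate Generating Function

Throughout, $0^0=1$, complex powers are principal, and $M$ is a positive constant that may change from line to line. For $h\in\mathbb N^D$ we write $|h|=\sum_j h_j$ and $h!=\prod_j h_j!$.

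It is convenient to work with a larger model family. A *staged tree* [17] is a finite rooted tree with $D\ge2$ leaves whose inner vertices are partitioned into stages. Every vertex of a stage $f$ has $K_f\ge2$ outgoing edges, labelled $1,\ldots,K_f$, and these vertices share one free probability vector. The probability of a leaf is the product of the edge probabilities on its path. A Bayesian network becomes a staged tree if we reveal its variables in topological order, with one stage for each variable and each configuration of its parents.

Let $h\in\mathbb N^D$ be the vector of leaf counts. Let $\ell_{fk}(h)$ count the passages through label $k$ of stage $f$, and put $\ell_f=\sum_k\ell_{fk}$. These are nonzero linear functions with nonnegative integer coefficients, and we call such functions *forms*. Maximizing the likelihood stage by stage (see also [5]) gives

$$\mathcal C_{\mathcal M}(n)=\sum_{|h|=n}\frac{n!}{h!}\,\Lambda(h),\qquad \Lambda=\prod_f\Big(\ell_f^{-\ell_f}\prod_k\ell_{fk}^{\,\ell_{fk}}\Big). \tag{2}$$

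We first separate the singular part of $\Lambda$. For a form $\ell$ with $d=\ell(1,\ldots,1)$, put

$$g_\ell(h)=\left(\frac{\ell(h)}{\ell(h)+d}\right)^{\ell(h)}\in[e^{-d},1].$$

Call a function $F$ *moderate* if it is holomorphic and polynomially bounded on $\{s\in\mathbb C^D:\operatorname{Re}s_j>-3/4\text{ for all }j\}$ and satisfies $F(0)=1$.

**Lemma 1.** *There is a moderate $F$ such that $\Lambda=F\prod_f\big(g_{\ell_f}^{-1}\prod_kg_{\ell_{fk}}\big)$ on $\mathbb N^D$.*

**Proof.** Let $\operatorname{Re}y,\operatorname{Re}z>0$. Integrating $\partial_v\partial_w[(vy+wz)\log(vy+wz)]$ over the unit square gives

$$(y+z)\log(y+z)-y\log y-z\log z=\int_0^1\!\!\int_0^1\frac{dv\,dw}{v/z+w/y}.$$

The integrand has positive real part. Applying this to the successive partial sums of $\sum_k\ell_{fk}(s)$, we find that $|\Lambda(s)|\le1$ whenever all $\operatorname{Re}s_j>0$.

Write $\Lambda=\prod_i\ell_i^{\lambda_i\ell_i}$ with $\lambda_i=\pm1$, and let $d_i=\ell_i(1,\ldots,1)$. The factorization holds with

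$$F(s)=\prod_i(\ell_i(s)+d_i)^{\lambda_i\ell_i(s)}=\Lambda(s_1+1,\ldots,s_D+1)\prod_i(\ell_i(s)+d_i)^{-\lambda_id_i}.$$

The first expression gives $F(0)=1$. The second gives the polynomial bound, since $|\ell_i(s)+d_i|\ge d_i/4$. □

We therefore study sequences of the form

$$b(n)=\sum_{|h|=n}\frac{n!}{h!}\,F(h)\prod_{i=1}^m g_{\ell_i}(h)^{\lambda_i}, \tag{3}$$

where $F$ is moderate, the $\ell_i$ are forms, and the $\lambda_i$ are nonzero integers.

A set $I\subseteq\{1,\ldots,m\}$ is a *cover* if every variable $h_j$ occurs in some $\ell_i$ with $i\in I$. We call the representation (3) *coherent* if a cover exists and the products $\prod_{i\in I}\lambda_i$ have the same sign for all covers of the smallest size. This size is denoted by $\kappa$. Clearly $\kappa\ge1$.

The moderate factor is handled by the entire function

$$\Phi(z_1,\ldots,z_D)=\sum_{h\in\mathbb N^D}F(h)\prod_j\frac{(-z_j)^{h_j}}{h_j!}.$$

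For $\operatorname{Re}z>0$ put $\delta(z)=\pi/2-|\arg z|$.

**Lemma 2.** *If all $\operatorname{Re}z_j>0$, then*

$$|\Phi(z_1,\ldots,z_D)|\le M\prod_j\delta(z_j)^{-M}\min(1,|z_j|^{-1/2}).$$

**Proof.** First let $D=1$. Assume only that $F$ is holomorphic with $|F(s)|\le M_F(1+|s|)^N$ on $\operatorname{Re}s>-3/4$. For $k\in\mathbb N$ consider the Mellin–Barnes integral

$$I_k=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2-k}\Gamma(s)F(-s)z^{-s}\,ds.$$

The identity $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$ and the functional equation give $|\Gamma(\frac12-k+iy)|\le Me^{-\pi|y|/2}/\Gamma(k+\frac12)$. Hence

$$|I_k|\le M_NM_F\,\delta(z)^{-N-1}\,\frac{(k+2)^N|z|^{k-1/2}}{\Gamma(k+\frac12)},$$

where $M_N$ depends only on $N$. In particular $I_k\to0$. By the residue theorem, $I_k-I_{k+1}=F(k)(-z)^k/k!$. Thus $\Phi(z)=I_0=F(0)+I_1$. We use the first expression for $|z|\ge1$ and the second for $|z|\le1$.

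For general $D$, start from $|F(s)|\le M\prod_j(1+|s_j|)^N$ and sum over one index at a time. Each summation converges locally uniformly in the remaining variables $s_j$, so it preserves holomorphy in them. It also preserves their polynomial bound, because the one-variable estimate is linear in $M_F$. □

The singular factors are Laplace transforms of signed measures with heavy tails. Related representations of $(1+1/s)^s$ appear in [1]. We need one standard fact [6, Section VIII.8].

**Proposition 1.** *If two probability measures on $[0,\infty)$ have tails asymptotic to $c_1/u$ and $c_2/u$, where $c_1,c_2>0$, then their convolution has tail asymptotic to $(c_1+c_2)/u$.*

**Lemma 3.** *Let $d>0$ and $\lambda\in\mathbb Z$. There are finite positive measures $\nu^\pm$ on $[0,\infty)$ such that $\nu=\nu^+-\nu^-$ satisfies*

$$\int e^{-s\tau}\,d\nu(\tau)=\Big(\frac{s}{s+d}\Big)^{\lambda s}\qquad(s\ge0).$$

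*In particular, $\nu$ has total mass one. The limits $\lambda^\pm=\lim_{u\to\infty}u\,\nu^\pm((u,\infty))$ exist and are finite, and $\lambda^+-\lambda^-=\lambda$.*

**Proof.** Let $\mu$ have density $\int_0^dve^{-v\tau}dv$. Its mass is $d$, and $\mu((u,\infty))=(1-e^{-du})/u$. Moreover,

$$\int(1-e^{-s\tau})\,d\mu(\tau)=\int_0^d\frac{s\,dv}{s+v}=s\log(1+d/s). \tag{4}$$

So $\nu=e^{-\lambda d}\sum_{k\ge0}\lambda^k\mu^{*k}/k!$ has the required transform. Let $\nu^+$ and $-\nu^-$ collect its positive and negative terms.

By Proposition 1, $u\,\mu^{*k}((u,\infty))\to kd^{k-1}$. If a sum of $k$ terms exceeds $u$, then one term exceeds $u/k$. Therefore $u\,\mu^{*k}((u,\infty))\le k^2d^{k-1}$. Dominated convergence now gives the two limits, and their difference is $e^{-\lambda d}\sum_k\lambda^kkd^{k-1}/k!=\lambda$. □

We can now describe the exponential generating function of (3) far from the origin.

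**Theorem 1.** *Let $b$ have a coherent representation (3), and let $E(z)=\sum_nb(n)(-z)^n/n!$. Then $|E(z)|\le M\delta(z)^{-M}$ for $\operatorname{Re}z>0$, and there is a constant $c\ne0$ such that*

$$E(e^u)\sim c\,u^{-\kappa}\qquad(u\to+\infty).$$

**Proof.** Write $\ell_i(h)=\sum_j\gamma_{ij}h_j$. Let $\nu_i$ be the measure of Lemma 3 for $d=\ell_i(1,\ldots,1)$ and $\lambda=\lambda_i$. For $\tau\in[0,\infty)^m$ put

$$t_j(\tau)=\sum_i\gamma_{ij}\tau_i,\qquad t(\tau)=\min_jt_j(\tau).$$

Then $\prod_ig_{\ell_i}(h)^{\lambda_i}=\int\exp(-\sum_jh_jt_j(\tau))\prod_id\nu_i(\tau_i)$. By absolute convergence,

$$E(z)=\int\Phi\big(ze^{-t_1(\tau)},\ldots,ze^{-t_D(\tau)}\big)\prod_id\nu_i(\tau_i). \tag{5}$$

Lemma 2 gives the first claim.

Let $\Phi_u(\tau)$ be the integrand for $z=e^u$. It is bounded uniformly in $u$ and $\tau$. By Lemma 2, and because $\Phi$ is entire with $\Phi(0)=1$,

$$|\Phi_u(\tau)|\le Me^{(t(\tau)-u)/2},\qquad\text{and}\qquad |\Phi_u(\tau)-1|\le Me^{u-t(\tau)}\ \text{ if }t(\tau)\ge u. \tag{6}$$

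Put $\varepsilon=1/(2\sum_{i,j}\gamma_{ij})$, and split the domain of (5) according to the set $I=\{i:\tau_i>\varepsilon u\}$. If $I$ is not a cover, then $t(\tau)\le u/2$, and the contribution is $O(e^{-u/4})$. If $|I|>\kappa$, the contribution is $O(u^{-\kappa-1})$ by Lemma 3.

It remains to treat a cover $I$ of size $\kappa$. Fix the coordinates $\tau_i$ with $i\notin I$, and substitute $\tau_i=u\sigma_i$ for $i\in I$. Uniformly in $\sigma$,

$$t(\tau)=u\,t_I(\sigma)+O(1),\qquad\text{where }\ t_I(\sigma)=\min_j\sum_{i\in I}\gamma_{ij}\sigma_i.$$

By (6), for every $\eta>0$ the function $\Phi_u$ tends to the indicator of $\{t_I>1\}$ uniformly outside $\{|t_I-1|\le\eta\}$.

By Lemma 3, the measures $Z\mapsto u\,\nu_i^\pm(uZ)$ on $(\varepsilon,\infty)$ converge weakly to $\lambda_i^\pm\sigma^{-2}d\sigma$. Hence their products converge weakly too. The set $\{t_I=1\}$ lies in finitely many hyperplanes, so it is null for the limit measures. Letting $u\to\infty$ and then $\eta\to0$, we obtain

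$$u^\kappa\int_{(\varepsilon u,\infty)^I}\Phi_u\prod_{i\in I}d\nu_i\ \longrightarrow\ \omega_I\prod_{i\in I}\lambda_i,\qquad \omega_I=\int_{(\varepsilon,\infty)^I\cap\{t_I>1\}}\prod_{i\in I}\frac{d\sigma_i}{\sigma_i^2}.$$

Since $I$ is a cover, $t_I(\sigma)>1$ when all $\sigma_i>1$. Thus $\omega_I>0$.

The left side is bounded uniformly in $u$ and in the fixed coordinates. Integrate these coordinates over $[0,\varepsilon u]$. Each $\nu_i$ has total mass one, so dominated convergence leaves the limit unchanged. Altogether,

$$u^\kappa E(e^u)\longrightarrow c=\sum_{I\text{ cover},\ |I|=\kappa}\omega_I\prod_{i\in I}\lambda_i,$$

and $c\ne0$ by coherence. □

### 2.1. Interpolation over n

Call a function $A$ *algebraic at zero* if $\sum_{k=0}^Nq_k(x)A(x)^k=0$ for all small $x>0$, where the $q_k$ are holomorphic near $0$ and not all identically zero. We use the Newton–Puiseux theorem in the following form.

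**Proposition 2.** *Let $A$ be holomorphic for $\operatorname{Re}x>0$ and algebraic at zero. Then, for some integer $q\ge1$ and all small $x>0$, it is given by a convergent Laurent series in $x^{1/q}$ with finitely many negative powers.*

A *singular interpolation* of a sequence $a$ is a function $A$, holomorphic for $\operatorname{Re}x>0$, with three properties:

- **(I1)** $A(n)=a(n)$ for all integers $n\ge1$.
- **(I2)** $|A(x)|\le M|x|^Me^{M\operatorname{Re}x}$ for $\operatorname{Re}x\ge1$.
- **(I3)** $A$ is not algebraic at zero.

**Theorem 2.** *Every sequence with a coherent representation (3) has a singular interpolation.*

**Proof.** We first continue the ordinary generating function. Since $|b(n)|\le M(1+n)^MD^n$, the series $Y(w)=\sum_nb(n)(-w)^n$ converges for $|w|<1/D$. For $|\arg w|<\pi$ consider

$$\frac1w\int_0^{\infty e^{i\vartheta}}e^{-z/w}E(z)\,dz,\qquad |\vartheta|<\frac\pi2,\quad|\vartheta-\arg w|<\frac\pi2.$$

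By Theorem 1 and Cauchy's theorem, this is independent of $\vartheta$ and holomorphic in $w$. It equals $Y(w)$ for small $w>0$, by termwise integration. So it continues $Y$ to $|\arg w|<\pi$. The choice $\vartheta=\frac12\arg w$ gives

$$|Y(w)|\le M(\pi-|\arg w|)^{-M}. \tag{7}$$

For $w>0$ we have $Y(w)=\int_0^\infty e^{-v}E(wv)\,dv$. As $w\to\infty$, the range $v<w^{-1/2}$ contributes $O(w^{-1/2})$. On the remaining range, $(\log w)^\kappa E(wv)$ is uniformly bounded and tends pointwise to $c$. Hence

$$Y(e^u)\sim c\,u^{-\kappa}\qquad(u\to+\infty). \tag{8}$$

Put $\rho=1/(2D)$. For $0<\eta\le\pi$, let the contour $H_\eta$ come from infinity along $\arg z=-\eta$, follow $|z|=\rho$ counterclockwise through $z=\rho$, and return along $\arg z=\eta$. Define

$$A(x)=\frac1{2\pi i}\int_{H_\eta}Y(-z)z^{-x-1}\,dz\qquad(\operatorname{Re}x>0).$$

By (7), this is holomorphic in $x$ and independent of $\eta$. For $\operatorname{Re}x\ge1$, the choice $\eta=1/|x|$ gives $|A(x)|\le M|x|^M\rho^{-\operatorname{Re}x}$, which is (I2). The choice $\eta=\pi$ gives

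$$A(x)=A_0(x)-\frac{\sin\pi x}{\pi}J(x), \tag{9}$$

where

$$A_0(x)=\frac{\rho^{-x}}{2\pi}\int_{-\pi}^{\pi}Y(-\rho e^{i\vartheta})e^{-ix\vartheta}\,d\vartheta,\qquad J(x)=\int_{\log\rho}^\infty Y(e^u)e^{-xu}\,du.$$

The function $A_0$ is entire, and $A_0(n)=b(n)$ by Cauchy's formula. This proves (I1).

Suppose that $A$ is algebraic at zero. By Proposition 2 and (9), $J$ is then a convergent Laurent series in some $x^{1/q}$ with finitely many negative powers. The derivative of such a series has no term in $x^{-1}$. Since $\kappa\ge1$, neither has $J^{(\kappa)}$. But (8) gives

$$J^{(\kappa)}(x)=(-1)^\kappa\int_{\log\rho}^\infty u^\kappa Y(e^u)e^{-xu}\,du\sim\frac{(-1)^\kappa c}{x}\qquad(x\to0^+),$$

with $c\ne0$. This contradiction proves (I3). □

For example, for a multinomial variable the only smallest cover consists of the form $|h|$, with exponent $-1$. Then $c=-1$, and (9) gives $A(x)-1\sim x\log(1/x)$.

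### 2.2. Polynomial Recurrences over n

To pass from integers to complex arguments we use the Blaschke condition [15, Theorem 15.23], transferred to a half-plane by the map $x\mapsto(x-2)/x$.

**Proposition 3.** *If a bounded holomorphic function on $\operatorname{Re}x>1$ is not identically zero, then its integer zeros have a finite sum of reciprocals.*

The next lemma is a nonlinear version of the argument in [2].

**Lemma 4.** *If $a$ has a singular interpolation, then the positive integers satisfying a given polynomial recurrence (1) have a finite sum of reciprocals.*

**Proof.** Order the indices so that $\beta_i/\alpha_i$ increases, and put $x_0=-\beta_0/\alpha_0$. Replacing $a$ by $A$ in (1) extends the residual to a holomorphic function $R(x)$ on $\operatorname{Re}x>x_0$.

We show by induction on $r$ that $R\not\equiv0$. Write $Q=\sum_kQ_k(x,y_1,\ldots,y_r)y_0^k$, and put

$$q_k(x)=Q_k\big(x,A(\alpha_1x+\beta_1),\ldots,A(\alpha_rx+\beta_r)\big).$$

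The ratios are distinct, so the $q_k$ are holomorphic in an open half-plane containing $x_0$. They are not all identically zero. This is clear for $r=0$, and follows from the induction hypothesis for $r\ge1$. If $R\equiv0$, then $\sum_kq_k(x)A(\alpha_0x+\beta_0)^k=0$ for $x>x_0$. Taking $\alpha_0x+\beta_0$ as the new variable contradicts (I3).

By (I2), the function $x^{-N}e^{-Nx}R(x)$ is bounded on $\operatorname{Re}x>1$ for large $N$. Proposition 3 completes the proof. □

Only the sign condition remains to be checked.

**Theorem 3.** *Let $a$ be one of the following sequences:*

*(a) $\mathcal C_{\mathcal M}$, where $\mathcal M$ is a staged tree, in particular a Bayesian network;*

*(b) $\mathcal V_{\mathcal G}$, where $\mathcal G$ is a Bayesian network.*

*Then, for every polynomial recurrence (1),*

$$\sum_{n\ge1,\ R(n)=0}\frac1n<\infty.$$

**Proof.** By Lemma 4, it suffices to find a singular interpolation.

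(a) Use the representation of Lemma 1. Every path passes through the stage $f$ of the root, so $\ell_f$ alone is a cover, and $\kappa=1$. No form $\ell_{fk}$, for any stage $f$, is a cover by itself. Indeed $K_f\ge2$, so some path to a leaf avoids label $k$ of stage $f$. Thus every smallest cover has exponent $-1$. The representation is coherent, and Theorem 2 applies.

(b) Let $X$ be the set of nodes. Let node $i$ have $K_i\ge2$ values and parent set $\mathrm{pa}(i)$. For $S\subseteq X$ put $K_S=\prod_{i\in S}K_i$, so that $D=K_X$. Consider

$$b(n)=\mathcal C_{\mathcal G}(n)\Big(\frac n{n+D}\Big)^n.$$

The additional factor is $g_\ell$ for the form $\ell(h)=|h|$. So Lemma 1 gives a representation (3) in which every form is the marginal count of a configuration of some set $S\subseteq X$. After equal forms are collected, each of the $K_S$ forms belonging to $S$ has the exponent

$$\lambda(S)=\mathbf 1_{S=\emptyset}+\#\{i:\mathrm{pa}(i)\cup\{i\}=S\}-\#\{i:\mathrm{pa}(i)=S\}.$$

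Up to sign and the term for $S=X$, this is Studený's standard imset [18]. Summing over subsets gives

$$\sum_{S'\subseteq S}\lambda(S')=1-\#\{i\notin S:\mathrm{pa}(i)\subseteq S\}. \tag{10}$$

We keep only the forms of the sets in $\mathcal S=\{S:\lambda(S)\ne0\}$. This family is nonempty, by (10) with $S=X$.

Let $K=\min_{S\in\mathcal S}K_S$. A form belonging to $S$ contains exactly $D/K_S$ variables, so a cover needs at least $K$ forms. The forms of a minimizing set give a cover of that size. Hence $\kappa=K$, and every smallest cover uses only sets with $K_S=K$. Since all $K_i\ge2$, such sets are minimal in $\mathcal S$ under inclusion.

For a minimal $S\in\mathcal S$, the left side of (10) is $\lambda(S)$. If $S\ne X$, the first node outside $S$ in a topological order has all its parents in $S$. Then (10) gives $\lambda(S)\le0$, and hence $\lambda(S)<0$. So either all minimal sets have negative exponents, or $\mathcal S=\{X\}$ and $\lambda(X)=1$. In both cases the representation is coherent.

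Theorem 2 now gives a singular interpolation $B$ of $b$. The function

$$A(x)=B(x)\,\frac{(x+D)^x}{\Gamma(x+1)}$$

interpolates $\mathcal V_{\mathcal G}$. Its second factor is holomorphic and nonzero at $0$, so (I3) is preserved. For $\operatorname{Re}x\ge1$, the last equality in (4) gives $|(1+D/x)^x|\le e^D$, and Stirling's formula gives $|x^x/\Gamma(x+1)|\le Me^{\operatorname{Re}x}$. So (I2) is preserved as well. □

In particular, a polynomial recurrence cannot hold on a set of positive upper density, or at all large primes.

For a network with one node, part (a) answers the question left open in the errata of [12], for each $L\ge2$ separately. Part (b) implies Theorem 3 of [12], since a generic recurrence remains nontrivial for some fixed $L\ge2$.

## 3. Exceptional Data Sizes in the Naive Bayes Case

Theorem 3 still allows a recurrence to hold on a sparse infinite set. We now exclude this for the models studied in [12].

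Call a network *nested* if it can be built from the empty network by two operations: taking disjoint unions, and adding a new node as a parent of all existing nodes. A multinomial variable is nested, and so is every Naive Bayes model.

The empty network has $\mathcal C(n)=1$, and disjoint union multiplies the normalizing sums. Suppose that $\mathcal G'$ arises from $\mathcal G$ by adding a common parent with $L$ values. Group the data by the value of that parent, and put $p(n)=n^ne^{-n}/n!$. We obtain

$$p(n)\,\mathcal C_{\mathcal G'}(n)=\sum_{h_1+\cdots+h_L=n}\ \prod_{k=1}^Lp(h_k)\,\mathcal C_{\mathcal G}(h_k). \tag{11}$$

For Naive Bayes this is the convolution formula of [11].

We need a class of sequences that is closed under both termwise and Cauchy products. Closure results of this kind are known for algebraic-logarithmic singularities [7, 13]. We prove a version in which a sequence that decays faster than every power of $n$ must vanish eventually.

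For $0<\varepsilon<1$, let $\Omega_\varepsilon$ be the convex domain $\{t:|\operatorname{Im}t|<\varepsilon\min(1,\operatorname{Re}t)\}$. We use three definitions.

- A *log-Puiseux sum in $t$* is a finite sum of terms $f(t)t^\xi(\log t)^k$, where $f$ is holomorphic at $0$, $\xi\in\frac12\mathbb Z$ and $k\in\mathbb N$.
- A *kernel* is a function $\varphi$, holomorphic on some $\Omega_\varepsilon$, that satisfies $|\varphi(t)|\le Me^{M\operatorname{Re}t}$ and agrees near $0$ with a log-Puiseux sum having all $\xi\ge0$.
- A sequence $a$ is *regular* if, for some kernel $\varphi$ and some $j\in\mathbb N$,

$$a(n)=n^j\int_0^\infty\varphi(t)e^{-nt}\,dt\qquad\text{for all large }n. \tag{12}$$

**Lemma 5.** *Polynomials in $n$ are regular. Regularity is preserved by sums, termwise products, and substitutions $n\mapsto\alpha n+\beta$ with integers $\alpha\ge1$, $\beta\ge0$. A regular sequence is either eventually zero or asymptotic to $c\,n^\xi(\log n)^k$ for some $c\ne0$, $\xi\in\frac12\mathbb Z$ and $k\in\mathbb N$.*

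**Proof.** The convolution $t\int_0^1\varphi(vt)\chi((1-v)t)\,dv$ of two kernels is a kernel. Holomorphy and growth are immediate. The form near $0$ follows by expanding $\log(vt)=\log t+\log v$ and $\log((1-v)t)=\log t+\log(1-v)$. This gives products.

Convolving $\varphi$ with the kernel $1$ lets us raise $j$ in (12), which gives sums. Constant kernels give the monomials in $n$. For substitutions, use the kernel $\alpha^{-1}\varphi(t/\alpha)e^{-\beta t/\alpha}$ and multiply by $(\alpha n+\beta)^j$.

If $\varphi\equiv0$, the sequence is eventually zero. Otherwise its convergent expansion at $0$ is nonzero, by the identity theorem. So $\varphi(t)\sim c\,t^\xi\log^k(1/t)$ with $c\ne0$ and $\xi\ge0$. The substitution $t=v/n$ in (12) then gives $a(n)\sim c\,\Gamma(\xi+1)n^{j-\xi-1}(\log n)^k$. □

**Lemma 6.** *A sequence $a$ is regular if and only if $U(z)=\sum_na(n)z^n$ has the following properties.*

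- **(G1)** *$U$ extends holomorphically to $\mathbb C\setminus[1,\infty)$, and is $O(|z|^M)$ there as $z\to\infty$.*
- **(G2)** *For some $\varepsilon$, the restrictions of $U(e^t)$ to the upper and lower halves of $\Omega_\varepsilon$ extend to holomorphic functions $U_+(t)$ and $U_-(t)$ on $\Omega_\varepsilon$. Both are $O(e^{M\operatorname{Re}t})$ for $\operatorname{Re}t\ge1$.*
- **(G3)** *Near $t=0$, off the nonnegative axis, $U(e^t)$ is a log-Puiseux sum in $-t$.*

*Consequently, the Cauchy product of two regular sequences is regular.*

**Proof.** Polynomials have the three properties, and sums and products preserve them. So does $z\,d/dz=d/dt$, by Cauchy's estimates after shrinking $\varepsilon$. So does the operation $U\mapsto\int_0^z(U(\zeta)-U(0))\,d\zeta/\zeta$, which divides the $n$th coefficient by $n$. For this operation, (G3) follows by termwise integration.

Suppose that the properties hold. After some number $j$ of these integrations, the expansion in (G3) consists of a constant and terms with $\xi>0$. Denote the resulting function by $U$ again. For large $n$ we can collapse the contour of Cauchy's coefficient formula onto the cut. This gives (12) with $\varphi=(U_+-U_-)/(2\pi i)$, which is a kernel after shrinking $\varepsilon$.

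Conversely, let $a$ be regular. By the closure properties above we may take $j=0$ and discard the terms with $n<N$, for a large $N$. Then

$$U(e^t)=\int_0^\infty\frac{\varphi(s)e^{N(t-s)}}{1-e^{t-s}}\,ds,$$

so $U$ is holomorphic off $[1,\infty)$.

Move the path to the lower boundary of $\Omega_{\varepsilon/2}$. If $0<\operatorname{Im}t\le\pi$ or $t\in\Omega_{\varepsilon/4}$, then $|1-e^{t-s}|\ge\min(1,|t|)/M$ on the new path. This defines $U_+$ and gives the bound $Me^{N\operatorname{Re}t}/\min(1,|t|)$. The upper boundary gives $U_-$ in the same way. Thus (G1) and (G2) hold, and $U_+-U_-=2\pi i\varphi$ by the residue theorem.

For (G3), note that the jump of $(-t)^\xi\log^k(-t)$ across the positive axis is

$$t^\xi\big[e^{-i\pi\xi}(\log t-i\pi)^k-e^{i\pi\xi}(\log t+i\pi)^k\big].$$

The bracket is a polynomial in $\log t$. It has exact degree $k$ if $\xi\notin\mathbb Z$, and exact degree $k-1$ if $\xi\in\mathbb Z$ and $k\ge1$. Hence some log-Puiseux sum in $-t$ has the jump $2\pi i\varphi$. Its difference from $U(e^t)$ is holomorphic in a punctured disc and is bounded by a power of $1/|t|$. The difference is therefore meromorphic at $0$, which proves (G3). □

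To start the induction over networks we use the tree function $T(z)=\sum_{n\ge1}n^{n-1}z^n/n!$. The following are standard facts about the Lambert function $W$ [4], written for $v(z)=-W(-z/e)$.

**Proposition 4.** *Every branch $v(z)$ of the inverse of $z=ve^{1-v}$ can be continued along any path avoiding $0$ and $1$. While $\arg z$ stays bounded, $v(z)\sim-\log z$ as $z\to\infty$, and $v(z)=O(|\log z|)$ as $z\to0$. The branches tending to $1$ at $z=1$ are convergent power series in $(1-z)^{1/2}$. One of these is $T(z/e)$, which is holomorphic on $\mathbb C\setminus[1,\infty)$, and $\sum_np(n)z^n=1/(1-T(z/e))$.*

**Theorem 4.** *Let $\mathcal G$ be a nonempty nested network, for example a multinomial or Naive Bayes model. For every polynomial recurrence (1) with $a=\mathcal C_{\mathcal G}$, there are $c\ne0$, $\xi\in\frac12\mathbb Z$ and $k\in\mathbb N$ such that*

$$R(n)\sim c\,n^\xi(\log n)^k\qquad(n\to\infty).$$

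*For $a=\mathcal V_{\mathcal G}$ the same holds with an additional factor $e^{qn}$, where $q\in\mathbb N$. In both cases the recurrence holds for only finitely many $n$.*

**Proof.** A branch $v(z)$ can take the value $1$ only at $z=1$. So by Proposition 4 the function $1/(1-T(z/e))$ satisfies (G1)–(G3), and $p$ is regular.

For $t>0$, let $v_-(t)<1<v_+(t)$ be the positive solutions of $ve^{1-v}=e^{-t}$. Euler's integral and Fubini's theorem give

$$\frac1{p(n)}=n\int_0^\infty(ve^{1-v})^n\,dv=n^2\int_0^\infty\big(v_+(t)-v_-(t)\big)e^{-nt}\,dt\qquad(n\ge1).$$

By Proposition 4, $v_+-v_-$ is a kernel. Thus $1/p$ is regular too.

Formula (11) and Lemmas 5 and 6 now show, by induction on the construction of $\mathcal G$, that $\mathcal C_{\mathcal G}$ is regular. For $a=\mathcal C_{\mathcal G}$ the residual is therefore regular. It is not eventually zero, by Theorem 3. Lemma 5 gives its asymptotic form.

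For the second sequence, write $\mathcal V_{\mathcal G}(n)=e^np(n)\mathcal C_{\mathcal G}(n)$. Give $y_i$ weight $\alpha_i$ and $x$ weight zero, and split $Q$ into weighted homogeneous parts. The residual of a nonzero part of weight $q$ is $e^{qn}$ times a regular sequence. By Theorem 3, that sequence is not eventually zero. So Lemma 5 applies to each part, and the part of largest weight dominates. □

For these normalizing sums, then, no polynomial recurrence holds even up to an exponentially small residual.

## 4. Using Auxiliary Sequences

A dynamic programming method might carry several auxiliary quantities along with the normalizing sum. The elimination argument of [3] shows that a fixed number of them does not help, as long as the update is a fixed arithmetic formula.

**Corollary 1.** *Let $a$ be as in Theorem 3. There is no sequence of vectors $\mathbf w(n)\in\mathbb C^r$ with first coordinate $a(n)$ such that*

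$$\mathbf w(n+1)=\Psi(n,\mathbf w(n))\qquad\text{for all large }n,$$

*where $\Psi$ is a rational map whose denominators do not vanish at these points.*

**Proof.** Iterating $\Psi$ expresses $a(n),\ldots,a(n+r)$ as values of $r+1$ fixed rational functions, each defined at $(n,\mathbf w(n))$. These functions lie in a field of transcendence degree $r$ over $\mathbb C(x)$, so they are algebraically dependent over $\mathbb C(x)$. Clearing denominators gives a polynomial recurrence valid for all large $n$. This contradicts Theorem 3. □

## 5. Conclusions

We proved that the normalizing sum of a fully observed discrete Bayesian network, with at least two values per variable, has no polynomial recurrence (1) over the data size. This holds for each fixed network, with or without the weight $n^n/n!$. The data sizes at which a given recurrence happens to hold have a finite sum of reciprocals. For nested networks, including Naive Bayes models, they form a finite set.

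We have not proved that the exceptional set is finite for every network. Our argument also does not cover arguments with equal ratios $\beta_i/\alpha_i$, such as a relation between $\mathcal C(n)$ and $\mathcal C(2n)$. Formulas whose length grows with $n$, such as the convolution (11), are not excluded by these results.

## References

[1] H. Alzer and C. Berg. Some classes of completely monotonic functions. *Annales Academiæ Scientiarum Fennicæ Mathematica*, 27:445–460, 2002.

[2] J.P. Bell, S. Gerhold, M. Klazar, and F. Luca. Non-holonomicity of sequences defined via elementary functions. *Annals of Combinatorics*, 12:1–16, 2008. Theorem numbers refer to arXiv:math/0605142.

[3] M. Cadilhac, F. Mazowiecki, C. Paperman, M. Pilipczuk, and G. Sénizergues. On polynomial recursive sequences. In *Proceedings of ICALP*, 2020. arXiv:2002.08630.

[4] R.M. Corless, G.H. Gonnet, D.E.G. Hare, D.J. Jeffrey, and D.E. Knuth. On the Lambert W function. *Advances in Computational Mathematics*, 5:329–359, 1996.

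[5] E. Duarte, O. Marigliano, and B. Sturmfels. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27(1):135–154, 2021.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[7] J.A. Fill, P. Flajolet, and N. Kapur. Singularity analysis, Hadamard products, and tree recurrences. *Journal of Computational and Applied Mathematics*, 174:271–313, 2005.

[8] P. Flajolet, S. Gerhold, and B. Salvy. Lindelöf representations and (non-)holonomic sequences. *Electronic Journal of Combinatorics*, 17:R3, 2010.

[9] S. Gerhold. On some non-holonomic sequences. *Electronic Journal of Combinatorics*, 11:R87, 2004.

[10] P. Kontkanen and P. Myllymäki. A linear-time algorithm for computing the multinomial stochastic complexity. *Information Processing Letters*, 103(6):227–233, 2007.

[11] T. Mononen and P. Myllymäki. Fast NML computation for Naive Bayes models. In *Proceedings of the 10th International Conference on Discovery Science*, 2007.

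[12] T. Mononen and P. Myllymäki. On recurrence formulas for computing the stochastic complexity. In *Proceedings of the International Symposium on Information Theory and its Applications*, Auckland, 2008. Errata dated December 19, 2008.

[13] R. Pérez-Marco. Local monodromy formula of Hadamard products. arXiv:2011.10497, 2020.

[14] J. Rissanen. *Information and Complexity in Statistical Modeling*. Springer, 2007.

[15] W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

[16] Yu.M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:3–17, 1987.

[17] J.Q. Smith and P.E. Anderson. Conditional independence and chain event graphs. *Artificial Intelligence*, 172:42–68, 2008.

[18] M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.
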